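# The $\mathcal G$-Sum Process at the Critical Variation Exponent: Necessary and Sufficient Conditions for Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract:** Danielius and Račkauskas proved a limit theorem for the $\mathcal F\times\Psi$-sum process of a functional sample when the weights $\mathcal F$ have bounded $q$-variation, $q<2$, and the directions $\Psi$ have a finite entropy integral. We reach the endpoint $q=2$ and remove all entropy conditions. Under a finite second moment, and apart from degenerate cases, the process converges if and only if $\mathcal F$ is pregaussian and $\Psi$ is a Donsker class. In particular, $\Psi$ may be the whole unit ball of $L_2$. The exponent is exact: under any weaker variation constraint, convergence over all pregaussian classes requires sub-Gaussian noise. We also obtain a multiple change-point statistic that needs no dimension reduction.

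**Keywords:** $p$-variation; functional data; change-point detection; pregaussian class; Donsker class

**MSC:** 60F17; 62R10

## 1. Introduction

Let a sample of curves be generated by
$$X_k(t)=g(k/n,t)+Y_k(t),\qquad t\in[0,1],\quad k=1,\dots,n,\tag{1}$$
where the $Y_k$ are centered random elements of $L_2=L_2(0,1)$ and $g$ is an unknown drift. The null hypothesis is $H_0:g=0$. Many statistics for this problem are suprema of weighted sums of the projections $\langle X_k,\psi\rangle$. The weights range over a class $\mathcal F$, which describes the possible patterns of change, and $\psi$ ranges over a set $\Psi$ of directions. We ask how large these two sets can be.

For a single change, Berkes et al. [1] used finitely many principal components, and Aue et al. [2] dispensed with dimension reduction. Danielius and Račkauskas [3] treated multiple changes through the $\mathcal G$-sum process, $\mathcal G=\mathcal F\times\Psi$. Their main theorem gives a Gaussian limit in $\ell^\infty(\mathcal G)$ when $\mathcal F$ is bounded in the $q$-variation norm for some $q<2$ and
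$$\int_0^1\sqrt{\log N(\varepsilon,\Psi)}\,d\varepsilon<\infty,\tag{2}$$
where $N$ is the $L_2$ covering number. It builds on the scalar results of Norvaiša and Račkauskas for independent variables [4]. Those authors also treated linear processes [5], again with $q<2$.

General theorems for partial sums with finite variance assume a finite bracketing entropy integral (Alexander and Pyke [6]) or uniform entropy integral (Ziegler [7]). Giraudo and Sharipov [8] need only second moments in certain Besov spaces of smoothness below $1/2$. Mies [9] covers all Besov–Orlicz moduli short of the Brownian one, also for functional data, but assumes sub-Gaussian noise. For empirical processes, Mendelson and Zinn [10] and Radulović and Wegkamp [11] obtain limit theorems over pregaussian classes after modifying the empirical measure.

We show that, for weights of bounded $2$-variation, the two evident necessary conditions are already sufficient. The main step is a direct comparison with white noise. A summand of size $x$ receives about $x^2$ Gaussian coordinates of its own, and the cost of moving it to those coordinates is bounded by the $2$-variation of the weight. The coordinates are allotted by a last-in-first-out queue. This queue and its branching structure are classical (see Le Gall and Le Jan [12]), but we know of no earlier use of it in such a comparison. To pass from one direction to many, we adapt the truncated chaining method of Giné and Zinn [13], Talagrand [14], and Mendelson and Zinn [10].

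Section 2 states the limit theorems. Section 3 applies them to change-point testing. Section 4 contains the proofs of the main results.

## 2. The $\mathcal G$-Sum Process and Its Limit

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2$, and $\|\cdot\|_T$ for the norm of $\ell^\infty(T)$. Put $I_{nk}=((k-1)/n,k/n]$, $\lambda_{nk}(f)=n\int_{I_{nk}}f$ and $\lambda(f)=\int_0^1f$. The $\mathcal G$-sum process of [3] is
$$\nu_n(f,\psi)=\sum_{k=1}^n\langle X_k,\psi\rangle\lambda_{nk}(f),\qquad (f,\psi)\in\mathcal G=\mathcal F\times\Psi .$$
It is continuous on $L_2\times L_2$, so its suprema reduce to countable ones and are measurable. Convergence in distribution is understood as in [15].

For a nondecreasing $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(0)=0$, let
$$v_\Phi(f)=\sup\Big\{\sum_{i=1}^m\Phi(|f(t_i)-f(t_{i-1})|):\ 0=t_0<\dots<t_m=1,\ m\ge1\Big\}.$$
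When $\Phi(x)=x^q$ we write $v_q(f)$, and $v_{m,q}(f)$ if $m$ is held fixed. The space $\mathcal W_q$ has the norm $\|f\|_{[q]}=\sup|f|+v_q^{1/q}(f)$. Set $V(\mathcal F)=\sup_{f\in\mathcal F}\|f\|_{[2]}$.

**Assumption 1.** *The elements $Y,Y_1,Y_2,\dots$ of $L_2$ are i.i.d., $EY=0$ and $E\|Y\|^2<\infty$. The set $\Psi\subset L_2$, possibly unbounded, satisfies $\sup_{\psi\in\Psi}|\langle Y,\psi\rangle|<\infty$ a.s.*

Let $\Gamma$ be the covariance operator of $Y$, with kernel $\gamma$, and let $\sigma(\psi)=\langle\Gamma\psi,\psi\rangle^{1/2}$. The limit will be the centered Gaussian process $\nu_\gamma$ with
$$E\nu_\gamma(f,\psi)\nu_\gamma(f',\psi')=\langle f,f'\rangle\langle\Gamma\psi,\psi'\rangle .$$
We equip $\mathcal G$ with the pseudometric $\rho_\gamma=\|f-f'\|+\sigma(\psi-\psi')$.

Let $\mathbb W$ be the isonormal process on $L_2$ and $S_n(\psi)=n^{-1/2}\sum_{k\le n}\langle Y_k,\psi\rangle$. Define
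$$w(\mathcal F)=E\|\mathbb W\|_{\mathcal F},\qquad w_\gamma(\Psi)=w(\Gamma^{1/2}\Psi),\qquad R_n(\Psi)=E\|S_n\|_\Psi,$$
where $w$ is computed as a supremum over finite subsets. Let $\mathcal F(\delta)$ consist of the differences $f-f'$ of elements of $\mathcal F$ with $\|f-f'\|<\delta$. Define $\Psi(\delta)$ in the same way, using $\sigma$.

The class $\mathcal F$ is *pregaussian* if $\mathbb W$ has a tight Borel version in $\ell^\infty(\mathcal F)$. In that case $\mathcal F$ is totally bounded and
$$w(\mathcal F)<\infty,\qquad \lim_{\delta\to0}w(\mathcal F(\delta))=0.\tag{3}$$
The set $\Psi$ is *Donsker* if $S_n$ converges in $\ell^\infty(\Psi)$ to a tight limit. Equivalently, $(\Psi,\sigma)$ is totally bounded and $S_n$ is asymptotically $\sigma$-equicontinuous in probability. In that case
$$\lim_{\delta\to0}\Big[w_\gamma(\Psi(\delta))+\limsup_{n\to\infty}R_n(\Psi(\delta))\Big]=0.\tag{4}$$
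These facts follow from [15] (Example 1.5.10 and Lemma 2.3.11) and the integrability of Gaussian suprema. By the central limit theorem in Hilbert space, every bounded $\Psi$ is Donsker.

**Theorem 1.** *Let Assumption 1 and $H_0$ hold, and let $\mathcal F$ be bounded in $\mathcal W_2$.*

*(1a) Suppose that $\mathcal F$ is pregaussian and $\Psi$ is Donsker. Then $\nu_\gamma$ has a tight, uniformly $\rho_\gamma$-continuous version on $\mathcal F\times\Psi$, and*
$$n^{-1/2}\nu_n\xrightarrow[n\to\infty]{\mathcal D}\nu_\gamma\quad\text{in }\ell^\infty(\mathcal F\times\Psi).\tag{5}$$

*(1b) Conversely, suppose that $n^{-1/2}\nu_n$ converges in $\ell^\infty(\mathcal F\times\Psi)$ to a tight limit, and that $\|f_0\|\sigma(\psi_0)>0$ for some $f_0\in\mathcal F$, $\psi_0\in\Psi$. Then $\mathcal F$ is pregaussian and $\Psi$ is Donsker.*

Bounded subsets of $\mathcal W_q$, $q<2$, are bounded in $\mathcal W_2$ and have a finite entropy integral [16], so they are pregaussian. Condition (2) makes $\Psi$ bounded. Hence (1a) contains the null case of [3] (Theorem 1). Section 3 gives a natural class $\mathcal F$ that is covered by (1a) although its entropy integral diverges.

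Allowing unbounded $\Psi$ also covers any countable Donsker class $\{h_j\}$ of centered functions of a random element $\chi$. Take $Y=\sum_jc_jh_j(\chi)e_j$ and $\Psi=\{e_j/c_j\}$, with $(e_j)$ orthonormal and $c_j>0$ small enough. No square integrable envelope is needed.

The proof rests on the following inequality. Throughout, $C$ denotes an absolute constant, whose value may change.

**Theorem 2.** *Under Assumption 1 and $H_0$, for every $\mathcal F$ bounded in $\mathcal W_2$ and every $n$,*
$$E\|n^{-1/2}\nu_n\|_{\mathcal F\times\Psi}\le C\big(w(\mathcal F)+V(\mathcal F)\big)\big(w_\gamma(\Psi)+R_n(\Psi)\big).$$

The $2$-variation in Theorem 1 cannot be relaxed, even for a single direction.

**Theorem 3.** *Let Assumption 1 and $H_0$ hold with $\Psi=\{\psi\}$, and suppose that $\liminf_{x\downarrow0}\Phi(x)/x^2=0$. The following are equivalent.*

*(3a) The variable $\xi=\langle Y,\psi\rangle$ is sub-Gaussian, that is, $Ee^{c\xi^2}<\infty$ for some $c>0$.*

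*(3b) Convergence (5) holds for every pregaussian $\mathcal F\subset\{f:\sup|f|\le1,\ v_\Phi(f)\le1\}$.*

*(3c) For every such $\mathcal F$, $\|n^{-1/2}\nu_n\|_{\mathcal F\times\Psi}=O_P(1)$.*

This applies to $\Phi(x)=x^q$ for each $q>2$. If instead $\liminf_{x\downarrow0}\Phi(x)/x^2>0$, the classes in (3b) are bounded in $\mathcal W_2$, and finite variance suffices by Theorem 1. Thus no choice of $\Phi$ leads to an intermediate moment condition.

Next we allow a drift $g=g_n$. Put $\bar g_n(s,t)=g_n(k/n,t)$ for $s\in I_{nk}$, and consider
$$H_A:\quad\sqrt n\,\bar g_n\to g_\infty\ \text{ in }L_2([0,1]^2).$$
This includes the local alternatives of [3], where $g_n(s,t)=u_n(s)q_n(t)$, $u_n\to u$ in $\mathcal W_2$ and $\sqrt nq_n\to q$ in $L_2$. With $\overline X_n$ the sample mean, the $\mathcal G$-CUSUM process is
$$\mu_n(f,\psi)=\sum_{k=1}^n\langle X_k-\overline X_n,\psi\rangle\lambda_{nk}(f)=\nu_n(f-\lambda(f),\psi).$$
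Accordingly, let $\mu_\gamma(f,\psi)=\nu_\gamma(f-\lambda(f),\psi)$.

**Theorem 4.** *Let Assumption 1 hold, and let $\mathcal F$ be pregaussian and bounded in $\mathcal W_2$. The following limits hold in $\ell^\infty(\mathcal F\times\Psi)$.*

*(4a) Under $H_0$, if $\Psi$ is Donsker, then $n^{-1/2}\mu_n\xrightarrow{\mathcal D}\mu_\gamma$.*

*(4b) Under $H_A$, if $\Psi$ is bounded, then $n^{-1/2}\nu_n\xrightarrow{\mathcal D}\nu_\gamma+\Delta$ and $n^{-1/2}\mu_n\xrightarrow{\mathcal D}\mu_\gamma+\widetilde\Delta$, where*
$$\Delta(f,\psi)=\iint g_\infty(s,t)f(s)\psi(t)\,ds\,dt,\qquad\widetilde\Delta(f,\psi)=\Delta(f-\lambda(f),\psi).$$

**Proof.** The class $\{f-\lambda(f):f\in\mathcal F\}$ is again pregaussian and bounded in $\mathcal W_2$, so (4a) follows from (1a). The drift contributes exactly $\sqrt n\iint\bar g_n(s,t)f(s)\psi(t)\,ds\,dt$ to $n^{-1/2}\nu_n(f,\psi)$. This differs from $\Delta(f,\psi)$ by at most $\|\sqrt n\bar g_n-g_\infty\|_{L_2([0,1]^2)}\|f\|\|\psi\|$, which gives (4b). □

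The results also extend to short-memory linear processes, studied in [5] for scalar data and $q<2$.

**Theorem 5.** *Let $Y_k=\sum_{j\ge0}\Theta_j\eta_{k-j}$, where the $\eta_k$ are i.i.d. centered elements of $L_2$ with $E\|\eta_0\|^2<\infty$, and the $\Theta_j$ are bounded operators with $\sum_j\|\Theta_j\|<\infty$. Let $\mathcal F$ be pregaussian and bounded in $\mathcal W_2$, and let $\Psi$ be bounded. Then (5) holds under $H_0$, with $\Gamma$ the covariance operator of $\sum_j\Theta_j\eta_0$.*

## 3. Test Statistics

### 3.1. A Class of Weights at the Critical Exponent

Let $(\beta_m)$ be positive and nondecreasing, with $\beta_m^2/\log\log m\to\infty$. Following [3], consider step functions, now with exponent $2$:
$$\mathcal F_{m,2}=\Big\{\sum_{i=1}^mb_i\mathbf 1_{(t_{i-1},t_i]}:\ \sum_ib_i^2\le1,\ 0=t_0<\dots<t_m=1\Big\},\qquad\mathcal F_\beta=\bigcup_{m\ge1}\beta_m^{-1}\mathcal F_{m,2}.$$
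For $f\in\mathcal W_1$ we realize $\mathbb W(f)$ as the Riemann–Stieltjes integral $\int f\,dB$, where $B$ is a Brownian motion.

**Lemma 1.** *If each $\mathcal F_j$ is bounded in $\mathcal W_1$ and $\|\mathbb W\|_{\mathcal F_j}\to0$ a.s., then $\mathcal F=\bigcup_j\mathcal F_j$ is pregaussian.*

**Proof.** Let $\mathbb W_J$ equal $\mathbb W$ on $\bigcup_{j\le J}\mathcal F_j$ and zero on the rest of $\mathcal F$. Integration by parts shows that $\mathbb W_J$ is the image of $B$ under a bounded linear map $C[0,1]\to\ell^\infty(\mathcal F)$. Almost surely $\|\mathbb W-\mathbb W_J\|_{\mathcal F}\to0$. Hence $\mathbb W$ is Borel measurable and separably valued, and therefore tight. □

**Lemma 2.** *The class $\mathcal F_\beta$ is pregaussian and bounded in $\mathcal W_2$. If $\beta_m=O(\log m)$, then $\int_0^1\sqrt{\log N(\varepsilon,\mathcal F_\beta)}\,d\varepsilon=\infty$.*

**Proof.** For $f\in\mathcal F_{m,2}$ we have $v_2(f)\le4\sum_ib_i^2$, so $V(\mathcal F_\beta)\le3/\beta_1$.

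Put $\mathrm{LL}(y)=\log\log\max(y,e^e)$ and $\tau(x)=x^2/\mathrm{LL}(1/x)$. Taylor [17] proved that $v_\tau(B)<\infty$ a.s. Separating the increments of size at most $1/m$ from the others gives
$$\|\mathbb W\|^2_{\mathcal F_{m,2}}=v_{m,2}(B)\le1+\mathrm{LL}(m)\,v_\tau(B).$$
Thus Lemma 1 applies.

Let $m=4^j$ and $\varepsilon_j=2^{-j}/\beta_m$. The class contains all functions with values $\pm\varepsilon_j$ on the cells $I_{mk}$. By the Varshamov–Gilbert bound, at least $e^{m/8}$ of them differ pairwise on at least $m/4$ cells, and so are $\varepsilon_j$-separated. Integrating over the disjoint intervals $(\varepsilon_j/4,\varepsilon_j/2]$ bounds the entropy integral below by a positive multiple of a tail of $\sum_j1/\beta_{4^j}$. This series diverges. □

For such $\beta$, no theorem that assumes a finite uniform or bracketing entropy integral applies to $\mathcal F_\beta$.

### 3.2. Testing an Unknown Number of Change-Points

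Let $W_n$ be the polygonal line with $W_n(k/n)=\sum_{i\le k}(X_i-\overline X_n)$. Define
$$T_n=\sup_{\psi\in\Psi}\ \sup_{m\ge1}\ \beta_m^{-1}v_{m,2}^{1/2}(\langle W_n,\psi\rangle).$$

**Theorem 6.** *Let Assumption 1 hold and let $\Psi$ be Donsker, for example the unit ball of $L_2$.*

*(6a) Under $H_0$, $n^{-1/2}T_n\xrightarrow{\mathcal D}\|\mu_\gamma\|_{\mathcal F_\beta\times\Psi}$, and the limit is finite a.s.*

*(6b) Suppose that the sample consists of $m$ consecutive segments with lengths $n_i$ and means $\theta_i$, all of which may depend on $n$. Put $\bar\theta=n^{-1}\sum_in_i\theta_i$. Then $n^{-1/2}T_n\to\infty$ in probability whenever*
$$\frac1{n\beta_m^2}\sup_{\psi\in\Psi}\sum_{i=1}^mn_i^2\langle\theta_i-\bar\theta,\psi\rangle^2\to\infty.\tag{6}$$

**Proof.** Since $\mu_n(f,\psi)=\int f\,d\langle W_n,\psi\rangle$, we have $T_n=\|\mu_n\|_{\mathcal F_\beta\times\Psi}$. Lemma 2 and (4a) give (6a). For (6b), use the partition at the change-points. By the triangle inequality and (6a), $n^{-1/2}T_n$ is at least the square root of the left side of (6), minus $O_P(1)$. □

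If $\Psi$ consists of $d$ orthogonal eigenfunctions of $\Gamma$ scaled so that $\sigma(\psi)=1$, the limit in (6a) is distribution-free. It equals $\max_{j\le d}\sup_m\beta_m^{-1}v_{m,2}^{1/2}(B_j)$, with independent Brownian bridges $B_j$. For the unit ball it depends on $\Gamma$.

As an example, take the unit ball and an even number $m$ of equal segments with alternating means $\pm\theta$. Condition (6) becomes $n\|\theta\|^2/(m\beta_m^2)\to\infty$. In the $p$-variation statistic of [3], with $p>2$ and known eigenfunctions, the drift is of order at most $\sqrt n\|\theta\|m^{1/p-1}$. It therefore vanishes when $n\|\theta\|^2=o(m^{2-2/p})$. The factor $m^{1-2/p}$ is thus replaced by $\beta_m^2$, which may grow barely faster than $\log\log m$. For sub-Gaussian noise, the statistic of [9] detects such oscillations with no extra factor.

## 4. Proofs of Theorems 1, 2, 3 and 5

Write $Z_n=n^{-1/2}\nu_n$. Let $(r_k)$ be independent random signs and $(\zeta_k)$ independent standard normal variables, both independent of everything else. We use the following published results.

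**(A) Symmetrization and contraction** ([18], Chapter 4 and Lemma 6.3). For independent centered random vectors $\chi_k$, the quantities $E\|\sum\chi_k\|$ and $E\|\sum r_k\chi_k\|$ are within a factor $2$ of each other. For vectors $x_k$ in a normed space and $|\alpha_k|\le1$,
$$E\Big\|\sum r_k\alpha_kx_k\Big\|\le E\Big\|\sum r_kx_k\Big\|\le\sqrt{\pi/2}\,E\Big\|\sum\zeta_kx_k\Big\|,$$
and $P(\|\sum r_k\alpha_kx_k\|>t)\le2P(\|\sum r_kx_k\|>t)$. For bounded $T\subset\mathbb R^n$,
$$E\sup_{t\in T}\Big|\sum r_k|t_k|\Big|\le2E\sup_{t\in T}\Big|\sum r_kt_k\Big|.$$

**(B) Majorizing measure theorem** ([14], Chapter 2). Let $H\ni0$ be a finite subset of a Hilbert space, with $w(H)$ defined through the isonormal process of that space. There are maps $\pi_l:H\to H$ such that $\pi_0=0$, $\pi_l$ is the identity for large $l$, $|\pi_l(H)|\le2^{2^l}$, and
$$\max_{h\in H}\sum_{l\ge1}2^{l/2}\|\pi_lh-\pi_{l-1}h\|\le Cw(H).$$
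Consequently, a linear process with $Ee^{tZ(h)}\le e^{s^2t^2\|h\|^2}$ for all $t$ and $h$ satisfies $E\|Z\|_H\le Cs\,w(H)$.

**(C) Talagrand's inequality**, in the form that follows from Klein and Rio [19] (Theorem 1.1). Let $Z=\max_{i\le N}|\sum_k\chi_{ki}|$, where the vectors $(\chi_{ki})_{i\le N}$ are independent and centered, $|\chi_{ki}|\le b$, and $\sum_kE\chi_{ki}^2\le s^2$. Then
$$P\big(Z>2EZ+s\sqrt{2x}+4bx\big)\le e^{-x},\qquad x>0.$$

### 4.1. One Direction

For a real sequence $a=(a_k)_{k\ge1}$, let $|a|_{(2)}$ be the supremum of $(\sum_i|a_{k_i}-a_{k_{i-1}}|^2)^{1/2}$ over finite increasing sequences $(k_i)$.

**Lemma 3.** *Let $m_1,\dots,m_n$ be independent nonnegative integer random variables with $Em_k\le1/4$. There are pairwise disjoint sets $A_k\subset\{k,k+1,\dots\}$ with $|A_k|=m_k$, and a variable $U\ge0$ with $EU\le\sqrt n$, all determined by $(m_k)$, such that for every sequence $a$,*
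$$\sum_{k:\,m_k\ge1}\sqrt{m_k}\,\max_{j\in A_k}|a_j-a_k|\le U|a|_{(2)}.\tag{7}$$

**Proof.** Set $m_k=0$ for $k>n$ and start with an empty stack. At time $k=1,2,\dots$, put $m_k$ tokens labeled $k$ on top of the stack, and then remove the top token, if there is one. Let $A_k$ be the set of times at which a token labeled $k$ is removed. These sets are disjoint, and $|A_k|=m_k$.

Let $D_k$ be the number of distinct labels in the stack just before time $k$. It depends only on $m_1,\dots,m_{k-1}$. As long as label $j$ is present, nothing beneath it is removed, so exactly $D_j$ labels lie beneath it. For $d\ge0$, put
$$N_d=\sum_{k\le n}\mathbf 1\{D_k\ge d\},\qquad M_d=\sum_{k\le n}m_k\mathbf 1\{D_k\ge d\},\qquad U=\sum_{d\ge0}M_d^{1/2}.$$

If $m_j\ge1$ and $j<k\le\max A_j$, then label $j$ is present just before time $k$, so $D_k\ge D_j+1$. Hence, for fixed $d$, the intervals $[k,\max A_k]$ with $m_k\ge1$ and $D_k=d$ are disjoint. By the Cauchy–Schwarz inequality, these $k$ contribute at most $M_d^{1/2}|a|_{(2)}$ to the left side of (7). Summing over $d$ proves (7).

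If $k\le n$ and $D_k\ge d+1$, the token removed at time $k$ has at least $d$ other labels beneath it. Its label $j\le k$ therefore satisfies $D_j\ge d$. Different times remove different tokens, so $N_{d+1}\le M_d$. Since $m_k$ is independent of $D_k$, we also have $EM_d\le EN_d/4$. Starting from $N_0=n$, we obtain $EM_d\le4^{-d-1}n$. Hence $EU\le\sqrt n\sum_{d\ge0}2^{-d-1}=\sqrt n$. □

**Lemma 4.** *Let $\xi,\xi_1,\dots,\xi_n$ be i.i.d. and square integrable, and let $\mathcal F$ be bounded in $\mathcal W_2$. Then*
$$E\sup_{f\in\mathcal F}\Big|n^{-1/2}\sum_{k=1}^nr_k\xi_k\lambda_{nk}(f)\Big|\le(E\xi^2)^{1/2}\big(6w(\mathcal F)+2V(\mathcal F)\big).\tag{8}$$
*If $|\xi|\le M$, the left side is also at most $2Mw(\mathcal F)$.*

**Proof.** We may take $\mathcal F$ finite. Put $a_k=a_k(f)=\lambda_{nk}(f)$ for $k\le n$, and $a_k=0$ for $k>n$. The variables $\sqrt n\,\mathbb W(\mathbf 1_{I_{nk}})$ are independent and standard normal. Given these variables, $\mathbb W(f)$ has conditional expectation $\sum_ka_k\mathbb W(\mathbf 1_{I_{nk}})$. By Jensen's inequality,
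$$G:=E\max_f\Big|\sum_k\zeta_ka_k\Big|\le\sqrt n\,w(\mathcal F).\tag{9}$$
Together with (A), this proves the last assertion.

For $k\le n$ we have $a_k=\int_0^1f((k-1+u)/n)\,du$. Since $|\cdot|_{(2)}$ is a seminorm, it follows that $|a|_{(2)}\le\|f\|_{[2]}$.

Normalize so that $E\xi^2=1$, and apply Lemma 3 to $m_k=\lfloor\xi_k^2/4\rfloor$. Let $\bar a_k$ be the average of $a_j$ over $j\in A_k$, with $\bar a_k=0$ if $m_k=0$. Condition on $(\xi_k)$. Since $|\xi_k|\le2+2\sqrt{m_k}$, contraction and (7) give
$$E_r\max_f\Big|\sum_kr_k\xi_ka_k\Big|\le2E_r\max_f\Big|\sum_kr_ka_k\Big|+2E_r\max_f\Big|\sum_kr_k\sqrt{m_k}\,\bar a_k\Big|+2UV(\mathcal F).\tag{10}$$

The sets $A_k$ are now fixed and disjoint. Hence the variables $\tilde\zeta_k=m_k^{-1/2}\sum_{j\in A_k}\zeta_j$, defined for $m_k\ge1$, are independent and standard normal, and
$$E_\zeta\Big[\sum_j\zeta_ja_j\,\Big|\,(\tilde\zeta_k)\Big]=\sum_{k:\,m_k\ge1}\tilde\zeta_k\sqrt{m_k}\,\bar a_k .$$
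By (A) and Jensen's inequality, each of the two expectations on the right of (10) is at most $\sqrt{\pi/2}\,G$. Integrate (10), and use (9), $EU\le\sqrt n$ and $4\sqrt{\pi/2}<6$. □

### 4.2. Many Directions

For a measurable real function $h$ on $L_2$, write $\|h\|_2=(Eh^2(Y))^{1/2}$.

**Lemma 5.** *Let $A\subset[-1,1]^n$ be finite and contain $(1,\dots,1)$. Put*
$$Q(h)=n^{-1/2}\max_{a\in A}\Big|\sum_kr_ka_kh(Y_k)\Big|.$$
*Suppose that $EQ(h)\le K\|h\|_2$ for all $h$, where $K\ge1$. Then, for every finite set $H$ of square integrable functions with $Eh(Y)=0$,*
$$E\max_{h\in H}Q(h)\le CKw(H)+8R,\qquad R:=E\max_{h\in H}\Big|n^{-1/2}\sum_kh(Y_k)\Big|,$$
*where $w(H)$ refers to the norm $\|\cdot\|_2$.*

**Proof.** Add $0$ to $H$ and take the maps in (B). Put $h_l=\pi_lh-\pi_{l-1}h$, so that $h=\sum_{l\ge1}h_l$ and
$$\Lambda:=\max_{h\in H}\sum_{l\ge1}2^{l/2}\|h_l\|_2\le Cw(H).$$
Define
$$h_l'=h_l\mathbf 1\{|h_l|\le\sqrt n\,2^{-l/2}\|h_l\|_2\},\qquad h'=\sum_{l\ge1}h'_l,\qquad h''=h-h'.$$

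Let $u\ge3$. Apply (C) to $Q(h'_l)$ with $s=\|h_l\|_2$, $b=2^{-l/2}\|h_l\|_2$ and $x=u2^l$. This gives
$$P\big(Q(h_l')>8Ku2^{l/2}\|h_l\|_2\big)\le e^{-u2^l}.$$
There are at most $4^{2^l}$ functions $h_l$ at level $l$, and $\sum_{l\ge1}4^{2^l}e^{-u2^l}\le2e^{-u}$. Since $Q$ is subadditive, $P(\max_hQ(h')>8Ku\Lambda)\le2e^{-u}$. Therefore
$$E\max_hQ(h')\le CK\Lambda.\tag{11}$$

By the choice of truncation level, $E|h_l-h_l'|(Y)\le n^{-1/2}2^{l/2}\|h_l\|_2$. Thus $E|h''(Y)|\le\Lambda/\sqrt n$. Centering, symmetrization and the last inequality in (A) yield
$$E\max_hQ(h'')\le E\max_hn^{-1/2}\sum_k|h''(Y_k)|\le\Lambda+4E\max_h\Big|n^{-1/2}\sum_kr_kh''(Y_k)\Big|.$$
Because $h''=h-h'$ and $(1,\dots,1)\in A$, the last expectation is at most $2R+E\max_hQ(h')$. Combining this with (11) proves the lemma. □

**Proof of Theorem 2.** We may take $\mathcal F$ and $\Psi$ finite and, by homogeneity, $V(\mathcal F)=1$. Let $A$ consist of $(1,\dots,1)$ and the vectors $(\lambda_{nk}(f))_{k\le n}$, $f\in\mathcal F$. By Lemma 4, the hypothesis of Lemma 5 holds with $K=6w(\mathcal F)+3$.

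Take $H=\{\langle\cdot,\psi\rangle:\psi\in\Psi\}$. Then $w(H)=w_\gamma(\Psi)$ and $R=R_n(\Psi)$. Symmetrization gives $E\|Z_n\|_{\mathcal F\times\Psi}\le2E\max_HQ(h)$, and Lemma 5 finishes the proof. □

### 4.3. The Limit Theorems

**Proof of Theorem 1 (1a).** A finite linear combination of values of $Z_n$ has the form $n^{-1/2}\sum_k\langle Y_k,y_{nk}\rangle$ with $\sup_{n,k}\|y_{nk}\|<\infty$. It satisfies Lindeberg's condition because $E\|Y\|^2<\infty$. Let $P_n$ be the orthogonal projection onto the functions constant on each $I_{nk}$. Then
$$EZ_n(f,\psi)Z_n(f',\psi')=\langle P_nf,P_nf'\rangle\langle\Gamma\psi,\psi'\rangle\to\langle f,f'\rangle\langle\Gamma\psi,\psi'\rangle .$$
So the finite-dimensional distributions converge to those of $\nu_\gamma$. This step needs only that each $f$ is bounded.

Fix $\psi$ and put $\xi=\langle Y,\psi\rangle$. Symmetrize, split $\xi$ at level $M$, and apply the two bounds of Lemma 4. For all $n$,
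$$E\|Z_n(\cdot,\psi)\|_{\mathcal F(\eta)}\le4Mw(\mathcal F(\eta))+2\big(E\xi^2\mathbf 1\{|\xi|>M\}\big)^{1/2}\big(6w(\mathcal F(\eta))+4V(\mathcal F)\big).$$
Let $\eta\to0$, using (3), and then let $M\to\infty$. We get
$$\lim_{\eta\to0}\sup_nE\|Z_n(\cdot,\psi)\|_{\mathcal F(\eta)}=0.\tag{12}$$

Fix $\delta>0$. Choose a finite $\Psi^*\subset\Psi$ such that each $\psi\in\Psi$ has some $\psi^*\in\Psi^*$ with $\sigma(\psi-\psi^*)<\delta$. By bilinearity,
$$Z_n(f,\psi)-Z_n(f',\psi')=Z_n(f',\psi-\psi')+Z_n(f-f',\psi-\psi^*)+Z_n(f-f',\psi^*).$$
Let $\omega_n(\eta)$ be the supremum of the absolute value of the left side over pairs at $\rho_\gamma$-distance less than $\eta$. For $\eta\le\delta$,
$$\omega_n(\eta)\le3\|Z_n\|_{\mathcal F\times\Psi(\delta)}+\sum_{\psi\in\Psi^*}\|Z_n(\cdot,\psi)\|_{\mathcal F(\eta)}.$$
By Theorem 2 and (12),
$$\lim_{\eta\to0}\limsup_nE\omega_n(\eta)\le C\big(w(\mathcal F)+V(\mathcal F)\big)\Big[w_\gamma(\Psi(\delta))+\limsup_nR_n(\Psi(\delta))\Big].$$
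The right side tends to zero with $\delta$, by (4). Since $(\mathcal G,\rho_\gamma)$ is totally bounded, (5) and the uniform continuity of the limit follow from [15] (Theorems 1.5.4 and 1.5.7, Addendum 1.5.8). □

**Proof of Theorem 1 (1b).** By the finite-dimensional convergence above, the tight limit is a version of $\nu_\gamma$. The process $\nu_\gamma(\cdot,\psi_0)/\sigma(\psi_0)$ is isonormal, so $\mathcal F$ is pregaussian.

The process $Z_n(f_0,\cdot)$ converges to a tight Gaussian process with intrinsic pseudometric $\|f_0\|\sigma$. By [15] (Example 1.5.10), $(\Psi,\sigma)$ is totally bounded and $Z_n(f_0,\cdot)$ is asymptotically $\sigma$-equicontinuous. It remains to transfer this equicontinuity to $S_m$.

A function in $\mathcal W_2$ has at most countably many discontinuities. Hence there are $c>0$ and a nondegenerate interval $J$ on which $f_0\ge c$ or $f_0\le-c$. Fix an integer $L\ge3/|J|$ and let $n=Lm$. Then $J$ contains at least $m$ cells $I_{nk}$. Put $\alpha_k=c/\lambda_{nk}(f_0)$ for $m$ of these cells, and $\alpha_k=0$ otherwise, so that $|\alpha_k|\le1$.

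Let $(Y_k')$ be an independent copy of $(Y_k)$, with corresponding process $S_m'$. Apply the tail contraction inequality in (A) to the symmetric vectors $\lambda_{nk}(f_0)(Y_k-Y_k')$. It gives
$$P\big(\|S_m-S_m'\|_{\Psi(\delta)}>\varepsilon\big)\le4P\Big(\|Z_{Lm}(f_0,\cdot)\|_{\Psi(\delta)}>\frac{c\varepsilon}{2\sqrt L}\Big).$$
Conditioning on $S_m$ and applying Chebyshev's inequality to $S'_m(\psi)$ shows that the left side is at least
$$(1-\delta^2/\varepsilon^2)\,P\big(\|S_m\|_{\Psi(\delta)}>2\varepsilon\big).$$
Letting $m\to\infty$ and then $\delta\to0$ shows that $\Psi$ is Donsker. □

**Proof of Theorem 5.** Write $Z_n=\sum_{j\ge0}Z_n^{(j)}$, where $Z_n^{(j)}$ is built from the i.i.d. sequence $(\Theta_j\eta_{k-j})_k$. Each $Z_n^{(j)}$ is asymptotically tight by Theorem 1. For this sequence, both $w_\gamma(\Psi)$ and $R_n(\Psi)$ are at most $\|\Theta_j\|(E\|\eta_0\|^2)^{1/2}\sup_\Psi\|\psi\|$. Theorem 2 therefore gives $\sum_j\sup_nE\|Z_n^{(j)}\|_{\mathcal G}<\infty$. It follows that $Z_n$ is asymptotically tight.

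We identify the limit as in [5]. Fix $(f,\psi)$, and extend $a_k=\lambda_{nk}(f)$ by zero to all $k\in\mathbb Z$. Replacing $\eta_{k-j}$ by $\eta_k$ changes $Z_n^{(j)}(f,\psi)$ by
$$n^{-1/2}\sum_{k\in\mathbb Z}(a_k-a_{k+j})\langle\Theta_j\eta_k,\psi\rangle .$$
The $a_k$ are bounded, and $\sum_k(a_{k+1}-a_k)^2\le2\|f\|_{[2]}^2$. So this variable has standard deviation at most $c\|\Theta_j\|\min(1,j/\sqrt n)$, with $c$ independent of $j$ and $n$. The sum of these bounds over $j$ tends to zero. Hence the finite-dimensional limits are those for the i.i.d. sequence $(\sum_j\Theta_j\eta_k)_k$. □

### 4.4. Sharpness

**Proof of Theorem 3.** Assume (3a). Since $n^{-1}\sum_k\lambda_{nk}^2(f)\le\|f\|^2$, there is an $s$ such that $Ee^{tZ_n(f,\psi)}\le e^{s^2t^2\|f\|^2}$ for all $n$, $t$ and $f$. By (B),
$$E\|Z_n(\cdot,\psi)\|_{\mathcal F(\delta)}\le Cs\,w(\mathcal F(\delta)).$$
With (3) and finite-dimensional convergence, this standard comparison gives (3b). Clearly (3b) implies (3c).

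Suppose now that $\xi$ is not sub-Gaussian. Then $p(t)=P(|\xi|>t)$ is positive for all $t$, and $\liminf_{t\to\infty}t^{-2}\log(1/p(t))=0$. For each $j\ge1$ we can therefore choose $t_j$ with
$$t_j\ge4^j\sqrt{L_j},\qquad\text{where }p_j=p(t_j),\quad L_j=\log(8e/p_j).$$
For an integer $n=n_j$ to be chosen, put
$$m=\lfloor np_j/2\rfloor,\qquad b=\frac{2^{-j}\sqrt n}{m\sqrt{L_j}} .$$
Let $\mathcal F_j$ consist of the functions that take a value $\pm b$ on each of exactly $m$ cells $I_{nk}$ and vanish elsewhere. For all large $n$ we have $m\ge np_j/4$ and $b\le1$. Also, for all large $n$, with probability at least $1/2$ at least $m$ of the variables $|\langle Y_k,\psi\rangle|$, $k\le n$, exceed $t_j$.

*Variation.* Each $f\in\mathcal F_j$ has at most $2m$ jumps, so $v_\Phi(f)\le2m\Phi(2b)$. Moreover $mb^2\le1/p_j$. For fixed $j$, the number $b$ is asymptotic to a constant multiple of $n^{-1/2}$. Hence, for every sufficiently small $x$, there is an $n$ large enough for the preceding requirements with $x/2\le2b\le x$. For this $n$,
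$$v_\Phi(f)\le2m\Phi(x)\le\frac{32}{p_j}\,\frac{\Phi(x)}{x^2}.$$
By the assumption on $\Phi$, we can choose $x$, and with it $n_j>n_{j-1}$, so that this is at most $1$.

*Pregaussianity.* The set $\mathcal F_j$ is symmetric and has at most $(2en/m)^m\le e^{mL_j}$ elements. Each of them satisfies $\|f\|^2=b^2m/n=4^{-j}/(mL_j)$. The usual bound for a Gaussian maximum gives $w(\mathcal F_j)\le\sqrt2\,2^{-j}$. Thus $\|\mathbb W\|_{\mathcal F_j}\to0$ a.s., and $\mathcal F=\bigcup_j\mathcal F_j$ is pregaussian by Lemma 1.

*Divergence.* On the event above, choose $m$ cells with $|\langle Y_k,\psi\rangle|>t_j$, and give $f$ the matching signs on them. Then
$$Z_{n_j}(f,\psi)\ge n_j^{-1/2}bmt_j=2^{-j}t_j/\sqrt{L_j}\ge2^j .$$
Therefore $P(\|Z_{n_j}\|_{\mathcal F\times\Psi}\ge2^j)\ge1/2$ for every $j$, and (3c) fails. □
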